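# A short convergence proof for alternating oblique projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the alternating oblique projections (AOP) method of Hernández-Ramos for saddle point systems with a symmetric positive definite block $A$ and a constraint matrix of full row rank. The method starts in a linear variety $V$ and uses the error-minimizing stepsize. Its convergence follows from one observation: two consecutive errors have $A$-orthogonal images under the projection onto the row space of the constraints. Comparing the sum and the difference of the normalized errors then gives, in one line, the factor $(q^2-1)/(q^2+1)$, where $q$ is the $A$-norm of the oblique projection. This implies the original factor $\sqrt{1-1/q^2}$ and is the best bound depending on $q$ alone. No eigenvalues and no Kantorovich inequality are used. The equivalence with a preconditioned Uzawa method is also proved.

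**Keywords:** saddle point systems, oblique projections, Uzawa method, steepest descent

**AMS subject classification:** 65F10, 65N22

## 1. Statement of the problem

Consider the coupled system

$$\begin{pmatrix} A & B^{\mathrm T}\\ B & 0\end{pmatrix}\begin{pmatrix} x\\ \lambda\end{pmatrix}=\begin{pmatrix} f\\ 0\end{pmatrix}, \tag{1}$$

under the following standing hypotheses:

**H1.** $B\in\mathbb R^{m\times n}$ has rank $m$, with $1\le m\le n$.

**H2.** $A\in\mathbb R^{n\times n}$ is symmetric and positive definite.

The matrix $S=BA^{-1}B^{\mathrm T}$ is positive definite, so eliminating $x$ shows that (1) has exactly one solution $(x,\lambda)$. Write $\langle y,z\rangle_A=\langle Ay,z\rangle$, and let $\|\cdot\|_A$ denote both the associated norm and the induced matrix norm. Put

$$V=\{y:\ f-Ay\perp\ker B\},\qquad W=(\ker B)^{\perp_A}.$$

By (1), $x$ belongs to $V\cap\ker B$. Hence $y\in V$ if and only if $A(x-y)\perp\ker B$, that is,

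$$V=x+W. \tag{2}$$

Hernández-Ramos [3] introduced the AOP method for (1) and established two main facts. The method converges linearly, with an explicit factor [3, lemma 3.4], and it is a preconditioned Uzawa method [3, section 4]. Theorems 3.1 and 4.1 below contain both, under the same hypotheses. The simplification lies in the convergence proof, which we compare with earlier arguments in section 3.1. No result of the cited papers is used in the proofs.

## 2. The oblique projections

Let $P$ be the Euclidean orthogonal projection onto $\ker B$. As in [3], set

$$R=I-P,\qquad Q=A^{-1}RA,\qquad \widetilde Qy=A^{-1}Pf+Qy=y+A^{-1}P(f-Ay),$$

and let $q=\|Q\|_A$.

**Definition 2.1** (AOP method, cf. [3]). Choose $x_0\in V$ and compute, for $k\ge0$,

$$d_k=\widetilde QPx_k-x_k,\qquad \alpha_k=-\frac{\langle x_k,d_k\rangle_A}{\langle d_k,d_k\rangle_A},\qquad x_{k+1}=x_k+\alpha_kd_k,$$

with $\alpha_k=0$ if $d_k=0$. The error is $e_k=x-x_k$.

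**Lemma 2.1.** Under H1, H2:

1. $\langle Qy,z\rangle_A=\langle y,Rz\rangle_A$ for all $y,z$, and $Q$ maps $\mathbb R^n$ into $W$.
2. $\|w\|_A\le\|Rw\|_A\le q\|w\|_A$ for all $w\in W$. In particular $q\ge1$.

*Proof.* 1. Both sides equal $\langle RAy,z\rangle$. They vanish for $z\in\ker B$, so $Qy\in W$.

2. We have $Rw=w-Pw$ with $Pw\perp_A w$, so Pythagoras' theorem gives the left inequality. By item 1, $R$ is the $A$-adjoint of $Q$, so $\|R\|_A=q$. Finally, $W\neq\{0\}$ because $m\ge1$. □

## 3. Analysis of the convergence

### 3.1. The main theorem

**Theorem 3.1.** Under H1, H2, for every $x_0\in V$ and every $k\ge0$, the AOP method satisfies:

1. $x_k\in V$, $d_k=-A^{-1}RARx_k$, and $x_{k+1}$ minimizes the $A$-distance to $x$ on $x_k+\mathbb Rd_k$.
2. $\|e_k\|_A\le\|Rx_k\|_A$, and $d_k=0$ if and only if $x_k=x$.
3. The error obeys
$$\|e_{k+1}\|_A\le\frac{q^2-1}{q^2+1}\,\|e_k\|_A\le\sqrt{1-\frac1{q^2}}\;\|e_k\|_A .$$

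In particular, $x_k\to x$.

*Proof.* 1. Suppose $x_k\in V$. The affine map $\widetilde Q$ has linear part $Q$ and fixes the points of $V$. Since $Rx=0$,

$$d_k=\widetilde QPx_k-\widetilde Qx_k=-QRx_k=QRe_k .$$

By lemma 2.1, $d_k\in W$ and

$$\langle d_k,z\rangle_A=\langle Re_k,Rz\rangle_A\qquad\text{for all }z. \tag{3}$$

Thus $x_{k+1}\in V$ by (2), and by induction all the errors lie in $W$. As $x\in\ker B$ is $A$-orthogonal to $d_k$, we have $-\langle x_k,d_k\rangle_A=\langle e_k,d_k\rangle_A$. The choice of $\alpha_k$ therefore gives

$$e_k=e_{k+1}+\alpha_kd_k,\qquad e_{k+1}\perp_A d_k, \tag{4}$$

which is the minimizing property.

2. Lemma 2.1 gives $\|e_k\|_A\le\|Re_k\|_A=\|Rx_k\|_A$. If $d_k=0$, then $Re_k=0$ by (3) with $z=e_k$, and so $e_k=0$. The converse follows from $d_k=QRe_k$.

3. We may assume $e_{k+1}\ne0$, and then $e_k\neq0$. Let $u=e_k/\|e_k\|_A$ and $v=e_{k+1}/\|e_{k+1}\|_A$. By (4),

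$$c:=\langle u,v\rangle_A=\frac{\|e_{k+1}\|_A}{\|e_k\|_A}.$$

By (3) with $z=v$ and (4), $Ru\perp_A Rv$. Hence $Ru+Rv$ and $Ru-Rv$ have the same length. Lemma 2.1, applied to $u\pm v\in W$, yields

$$\boxed{\,2+2c=\|u+v\|_A^2\le\|R(u+v)\|_A^2=\|R(u-v)\|_A^2\le q^2\|u-v\|_A^2=q^2(2-2c).\,} \tag{5}$$

Thus $c\le(q^2-1)/(q^2+1)$. This number is at most $1-q^{-2}$, which lies in $[0,1)$ and so is at most its own square root. □

**Comments.** Two earlier routes lead to the convergence of AOP.

- The proof in [3, lemmas 3.1–3.4] computes the exact decrease of the squared error and rewrites it through the cosine of the angle between $e_k$ and $d_k$. It then bounds that cosine in two stages, and reaches the factor $\sqrt{1-1/q^2}$. Line (5) replaces all these steps and gives a smaller factor. It needs no formula for the decrease and no estimate of $\|d_k\|_A$. The left inequality of lemma 2.1, item 2, is the one ingredient of that estimate which we keep (cf. [3, lemma 3.4, item 3]).
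- The second route passes to the Uzawa form of section 4. The eigenvalues of the preconditioned Schur complement lie in $[1,q^2]$, by a bound from FETI theory (cf. [7, lemma 4.1] and [8, corollary 4.7]). One then applies Kantorovich's estimate for steepest descent [4], which has a short proof through the extreme eigenvalues [5, lemmas 2.2 and 4.1]. The smaller factor is therefore already a consequence of known results. The present proof reaches it without the passage to multipliers, the spectral theorem or a comparison stepsize.

Line (5) is an instance of Wielandt's inequality [9], proved here directly. The use of the sum and difference of two unit vectors is classical in such angle estimates, and these vectors describe the cases of equality in [6]. Analyzing an exact line search through its orthogonality relations alone is also the approach of [1]. Our contribution is to apply these ideas directly to consecutive AOP errors, by means of (3).

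**Remark.** The intermediate formulas of [3, lemma 3.4] are not needed above, but they follow at once. Let $e_k\ne0$. By (3), $\langle e_k,d_k\rangle_A=\|Rx_k\|_A^2$. Then (4) and $\|d_k\|_A\le q\|Rx_k\|_A$ give

$$\|e_{k+1}\|_A^2=(1-\rho_k^2)\|e_k\|_A^2,\qquad \rho_k=\frac{\|Rx_k\|_A^2}{\|d_k\|_A\|e_k\|_A}\ge\frac{\|Rx_k\|_A}{q\,\|e_k\|_A}.$$

### 3.2. Optimality of the factor

The usual zigzag example for steepest descent (cf. [1, example 1.3]) can be realized by AOP. This subsection is not needed for theorems 3.1 and 4.1.

**Proposition 3.2.** For every $\tau\ge1$ there are a system satisfying H1, H2 with $q=\tau$ and a point $x_0\in V\setminus\{x\}$ such that $\|e_{k+1}\|_A=\theta\|e_k\|_A$ for all $k$, where $\theta=(\tau^2-1)/(\tau^2+1)$.

*Proof.* Let $s=\sqrt{\tau^2-1}$, $f=0$, and

$$A=\begin{pmatrix}1&0&0\\0&\tau^2&s\\0&s&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix}.$$

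Then $x=0$, $V=\{y:\ sy_2+y_3=0\}$, and

$$\|y\|_A^2=y_1^2+y_2^2+(sy_2+y_3)^2,\qquad \|Ry\|_A^2=y_1^2+\tau^2y_2^2 .$$

Hence $q=\|R\|_A=\tau$. The points $z_\pm=(\tau,\pm1,\mp s)^{\mathrm T}$ lie in $V$ and have equal $A$-norms. At $z_\pm$ the direction is $-(\tau,\pm\tau^2,\mp s\tau^2)^{\mathrm T}$ and the stepsize is $2/(1+\tau^2)$, so the next iterate is $\theta z_\mp$. Since $f=0$, the iteration commutes with scaling, and $x_0=z_+$ has the required property. □

## 4. Connection with Uzawa's method

Put

$$\Phi(\mu)=A^{-1}(f-B^{\mathrm T}\mu),\qquad B^+=B^{\mathrm T}(BB^{\mathrm T})^{-1},\qquad Q_B^{-1}=(B^+)^{\mathrm T}AB^+ .$$

The matrix $B^{\mathrm T}$ is injective with range $(\ker B)^\perp$, so $\Phi$ is a bijection from $\mathbb R^m$ onto $V$. Since $B^+$ is injective too, $Q_B^{-1}$ is symmetric positive definite. It has the form of Elman's BFBt preconditioner (cf. [2]). The preconditioned Uzawa method is

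$$\lambda_{k+1}=\lambda_k+t_k\,Q_B^{-1}B\,\Phi(\lambda_k), \tag{6}$$

where $t_k$ minimizes $\|\lambda-\lambda_{k+1}\|_S$, with $t_k=0$ if the direction vanishes.

**Theorem 4.1.** Under H1, H2, let $x_0=\Phi(\lambda_0)$, where either $x_0\in V$ or $\lambda_0\in\mathbb R^m$ is prescribed arbitrarily. Then the AOP method and (6) satisfy, for all $k\ge0$,

$$x_k=\Phi(\lambda_k),\qquad \alpha_k=t_k,\qquad \|e_k\|_A=\|\lambda-\lambda_k\|_S .$$

*Proof.* As observed in [3, section 4], $B^+B=R=R^{\mathrm T}$ gives $B^{\mathrm T}Q_B^{-1}B=RAR$. If $x_k=\Phi(\lambda_k)$, then theorem 3.1, item 1, shows that

$$\Phi(\lambda_k+t\,Q_B^{-1}Bx_k)=x_k+t\,d_k\qquad\text{for all }t\in\mathbb R .$$

Moreover, for every $\mu$,

$$\|x-\Phi(\mu)\|_A=\|A^{-1}B^{\mathrm T}(\mu-\lambda)\|_A=\|\lambda-\mu\|_S .$$

The two methods thus minimize the same function of $t$, and their directions vanish together because $\Phi$ is injective. Hence $t_k=\alpha_k$ and $x_{k+1}=\Phi(\lambda_{k+1})$. The result follows by induction. □

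## 5. Conclusions

Under H1, H2 and for $x_0\in V$, the convergence of AOP rests on two facts. The projection $R$ stretches the vectors of $W$ by a factor between $1$ and $q$, and it makes consecutive errors $A$-orthogonal. Line (5) turns these facts into the optimal bound in terms of $q$, which contains the estimate of [3]. By theorem 4.1, the same bound holds for the multipliers of the preconditioned Uzawa method in the $S$-norm.

## References

[1] E. de Klerk, F. Glineur and A.B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, Optim. Lett. 11 (2017) 1185–1199; arXiv:1606.09365.

[2] H.C. Elman, Preconditioning for the steady-state Navier–Stokes equations with low viscosity, SIAM J. Sci. Comput. 20(4) (1999) 1299–1316.

[3] L.M. Hernández-Ramos, Alternating oblique projections for coupled linear systems, Numer. Algorithms 38 (2005) 285–303.

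[4] L.V. Kantorovich, Functional analysis and applied mathematics, Uspekhi Mat. Nauk 3(6) (1948) 89–185.

[5] A.V. Knyazev and I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, SIAM J. Matrix Anal. Appl. 29(4) (2007) 1267–1280; arXiv:math/0605767.

[6] M. Lin and G. Sinnamon, The generalized Wielandt inequality in inner product spaces, arXiv:1201.6294 (2012).

[7] J. Mandel and B. Sousedík, BDDC and FETI-DP under minimalist assumptions, Computing 81 (2007) 269–280; arXiv:0708.4031.

[8] J. Park, Variational estimates for Schur complements of symmetric saddle point problems, arXiv:2509.11434.

[9] H. Wielandt, Inclusion theorems for eigenvalues, National Bureau of Standards Appl. Math. Series 29 (1953) 75–78.
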